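# The Price of Ranking Predictions in Online Class Constraint Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online makespan minimization on $m$ identical machines, each of which can serve $k$ classes. If the number $C$ of classes is known, exact predictions of the class sizes give competitive ratio $2+\epsilon$ [Guyot, Lassota ICLR'25]. We ask whether it suffices to predict the *order* of the class sizes.

It does not, and we determine the loss up to an additive constant. With $\sigma=mk-C\ge1$ spare slots and a correct ranking, the optimal competitive ratio, deterministic or randomized, is
$$\min\{1,m/\sigma\}\cdot\min\{\ln C,\,W(\sigma)\}\pm O(1),$$
where $W$ is the Lambert function. For the worst choice of $k$ and $C$, this is $\ln m-\ln\ln m\pm O(1)$. For erroneous rankings, a Kraft-type inequality characterizes the guarantees of deterministic algorithms, up to an additive term linear in the rank error. Finally, for class size predictions and $0<\epsilon\le1$, we obtain consistency $O(1/\epsilon)$ together with ratio $(1+\epsilon)\ln m+O(1)$ whenever only the predicted order is right. This dependence on $\epsilon$ is optimal for large $m$.

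## 1 Introduction

In class constraint scheduling, jobs with positive processing times arrive one by one, and each belongs to a class. A job must be assigned irrevocably to one of $m\ge2$ identical machines. Every machine has $k$ *class slots*, so it can receive jobs of at most $k$ classes. The objective is the makespan, and $OPT$ denotes its offline optimum.

Without further information, the trivial competitive ratio $m$ is optimal (Epstein et al., 2022). Guyot & Lassota (2025) looked for small predictions that break this barrier. Their smallest model predicts the total processing time $P_c$ of each class $c$, called its *size*. Given the number of classes, they achieve ratio $2+\epsilon+\ell/OPT$, where $\ell$ is the $L_1$ error of the predicted sizes.

In other scheduling problems, sizes can be replaced by their order at the cost of a constant factor. A ranking is also an attractive thing to predict, since one may know which databases are the most requested without knowing by how much. We show that this simplification has a logarithmic price under class constraints.

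### Prediction models

The number $C$ of classes is known, except in Corollary 8, and every class has at least one job. We write
$$\sigma=mk-C,\qquad s=\min\{\sigma,m\},$$
and call $\sigma$ the number of *spare slots*. We assume $\sigma\ge1$, as otherwise no class can be split. Algorithms must be feasible on every instance. Randomized algorithms are evaluated by their expected makespan against an oblivious adversary.

A *ranking prediction* numbers the classes $1,\dots,C$. It is *correct* if $P_1\ge\dots\ge P_C$. Its *rank error* is
$$\lambda=\max_{c}\frac{c}{\operatorname{rk}(c)},\qquad\text{where }\operatorname{rk}(c)=|\{c':P_{c'}\ge P_c\}|.$$
Thus no class is predicted more than a factor $\lambda$ further down the list than it belongs. We have $1\le\lambda\le C$, and $\lambda=1$ for a correct ranking.

A *class size prediction* consists of numbers $\hat P_1\ge\dots\ge\hat P_C>0$. Its error is $\ell=\sum_c|P_c-\hat P_c|$. It also induces a ranking, and so it has a rank error.

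### Our contribution

Let $W(z)$ be the positive solution of $We^W=z$, and put
$$L=\min\{\ln C,W(\sigma)\},\qquad \Lambda=\frac s\sigma\,L .$$
We prove the following.

- **Correct rankings.** No randomized algorithm has ratio below $\Lambda-1$ (Theorem 2). A deterministic algorithm has ratio at most $\Lambda+40$, and at most $\Lambda+5$ if $\sigma\le m$ (Theorem 6). For $k=2$ and $C=m\ge3$, we have $\Lambda=W(m)=\ln m-\ln\ln m+o(1)$.
- **Unknown number of classes.** Guyot & Lassota ask about relaxing the slot limit instead of knowing $C$. With correct ranks, $k\ge2$, and $d\ge1$ extra slots per machine, the optimal ratio is $W(m)/d\pm O(1)$ (Corollary 8).
- **Erroneous rankings.** One inequality on a nondecreasing function $f$ is necessary for a deterministic ratio $f(\lambda)$ and sufficient for $f(\lambda)+O(\lambda)$ (Theorems 9 and 10). For $k=2$ and $C=m$, the optimal ratio for a known error bound $\lambda$ is $\Theta(\lambda\ln(em/\lambda))$. Not knowing the bound costs a factor $\Theta(\log\log m)$ (Corollary 11).
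- **Class size predictions.** For $0<\epsilon\le1$, one deterministic algorithm has ratio at most both $\ell/OPT+O(1/\epsilon)$ and $\lambda((1+\epsilon)\ln m+6)$ (Theorem 12). The order $1/\epsilon$ is necessary for large $m$ (Theorem 13).

The lower bound uses very little uncertainty. The algorithm may know the entire input except for one number, the position at which the large jobs end. The main work in the upper bound is to place indivisible jobs with constant additive loss, although a machine may be shared by many split classes.

### Further related work

Liu et al. (1996) introduced *ordinal* scheduling, in which only the order of the job sizes is known. They proved a lower bound of $3/2$ and an upper bound of $5/3$. Instances with equal jobs followed by negligible ones are standard in that area, and we use them with classes in place of jobs. Epstein et al. (2022) achieve $81/41$ for ordinal scheduling with cardinality constraints, where every class is one job. Predicted orders were studied for non-clairvoyant scheduling by Lindermayr & Megow (2022) and Xiao et al. (2026). None of these models involves deciding how many machines a class should occupy, which is the source of our logarithm. We know of no earlier bounds for rankings of classes with several jobs.

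Our algorithm borrows several ideas. Cutting classes into pieces and dealing them out in round robin is due to Jansen et al. (2020). Giving the item of rank $c$ a share proportional to $1/c$, and the resulting Kraft-type conditions, are familiar from universal coding (Elias, 1975) and unbounded search (Bentley & Yao, 1976). Online rounding of general fractional assignments loses more than a constant factor (Lattanzi et al., 2020). We avoid this loss by combining a tree of balancers (cf. Aspnes et al., 1994) with a designated place for the overflow of each class, in the spirit of the parent and child machines of Guyot & Lassota.

### Structure of this document

Section 2 proves the lower bound for correct rankings, and Section 3 matches it. Section 4 treats erroneous rankings. Section 5 returns to class size predictions.

## 2 Knowing the Ranking Is Not Enough

Since every class needs a slot, any $j$ classes together occupy at most $j+\sigma$ slots in a feasible schedule. They therefore use at most $\min\{m,j+\sigma\}\le j+s$ machines. Applied to an optimal schedule, this gives
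$$\sum_{c\in S}P_c\le(|S|+s)\,OPT\qquad\text{for every set $S$ of classes.}\tag{1}$$
The next lemma is a partial converse, based on the wrap-around rule of McNaughton (1959).

**Lemma 1.** *Let $1\le t\le\min\{s,C\}$. Suppose that $t$ classes each contain $s$ jobs of size $a$, and that all remaining jobs have total size $z$. Then $OPT\le ta+z$.*

*Proof.* If $k\ge2$, list the $ts$ jobs class by class and give $t$ consecutive jobs to each of $s$ machines. Since $t\le s$, each machine receives at most two classes. Each of the $s-1$ cuts in the list adds at most one slot, so at most $t+s-1$ slots are used.

If $k=1$, give each of the $t$ classes $\lceil s/t\rceil$ machines, with at most $t$ jobs on each. This again uses at most $t+s-1\le m$ slots.

In both cases, at least $C-t$ slots remain, one for each other class. Put every remaining job into a slot of its class. $\square$

**Theorem 2.** *No randomized algorithm with correct ranking predictions has competitive ratio smaller than $\Lambda-1$.*

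*Proof.* Let the algorithm have ratio $\rho\ge1$, and fix $\delta>0$. In the instance $I_t$, every class has $s$ jobs, and the classes arrive one after another in the order $1,\dots,C$. The jobs of classes $1,\dots,t$ have size $1$, and all other jobs have size $\delta/(sC)$. We take $\delta<1$, so the ranking is correct. By Lemma 1, $OPT(I_t)\le(1+\delta)t$ for $t\le\min\{s,C\}$.

Fix $1\le N\le\min\{s,C\}$. For $t\le N$, let $X_t$ be the number of machines that the algorithm uses for class $t$ on $I_N$. The instances $I_t$ and $I_N$ agree until class $t$ is complete. With the same random bits, the makespan on $I_t$ is therefore at least $s/X_t$. Jensen's inequality gives
$$\mathbb E[X_t]\ge\frac{s}{(1+\delta)\rho t}.\tag{2}$$
Feasibility on $I_N$ requires $\sum_{t\le N}X_t\le\sigma+N$. Summing (2) and letting $\delta\to0$, we obtain
$$\frac s\rho H_N\le\sigma+N,\tag{3}$$
where $H_N$ is the $N$th harmonic number.

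Suppose that $\rho<\Lambda$, since otherwise we are done. Then $u=\rho\sigma/s$ satisfies $u<L\le W(\sigma)$, and so
$$s/\rho=\sigma/u>e^{W(\sigma)}\ge e^L.$$
Choose $N=\min\{C,\lfloor s/\rho\rfloor\}$. Then $1\le N\le\min\{s,C\}$ and $H_N\ge\ln(N+1)>L$. Since $N\le\sigma/u$, inequality (3) yields $H_N\le u+1$. Hence $u>L-1$, and $\rho>\Lambda-s/\sigma\ge\Lambda-1$. $\square$

The instances $I_t$ differ only in $t$. The bound therefore holds even if the number of jobs, the class of every job, and the two possible job sizes are known, and the jobs arrive in nonincreasing order of size. Ties are not essential either. Multiplying the job sizes of class $c$ by $1+\delta/c$ makes the ranking strict and changes the estimates by a factor of at most $1+\delta$.

## 3 Ranking Prediction

Inequality (2) suggests giving class $c$ a number of slots proportional to $1/c$. We describe the algorithm for a general allocation, which lets us reuse it later. A *slot vector* is a sequence of integers
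$$m\ge x_1\ge\dots\ge x_C\ge1\qquad\text{with}\qquad\sum_c(x_c-1)\le\sigma.$$
Class $c$ is *split* if $x_c\ge2$.

**Ranking Prediction Algorithm** There are three steps.

1. Choose a slot vector $x$.
2. List $x_1$ copies of class $1$, then $x_2$ copies of class $2$, and so on. Deal the list cyclically to the machines $0,\dots,m-1$. Let $M_c$ be the set of machines that receive class $c$.
3. Assign each arriving job of class $c$ to a machine of $M_c$, using the rules of Lemma 5.

The list has at most $mk$ entries, so the schedule is feasible. Each $M_c$ is a cyclic interval of $x_c$ machines.

**First step** Our default choice is the *harmonic vector*
$$x_c=\Big\lceil\frac{s}{\rho c}\Big\rceil,\qquad\rho=\Lambda+1.$$
We check that it is a slot vector. Put $u=L+1$ and $N=\min\{C,\lfloor s/\rho\rfloor\}$. Since $\rho\ge us/\sigma$, we have $s/\rho\le\sigma/u$. Classes $c>N$ are not split, so we may assume $N\ge1$.

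We claim that $\ln N\le L$. This is clear if $L=\ln C$. Otherwise $u>W(\sigma)$, and $N\le\sigma/u<e^{W(\sigma)}=e^L$. It follows that
$$\sum_c(x_c-1)\le\frac s\rho H_N\le\frac\sigma u(1+L)=\sigma .$$

**Second step** The *fractional load* of machine $i$ is
$$F_i=\sum_{c:\,i\in M_c}P_c/x_c.$$
To bound it, we use the usual round robin estimate (cf. Jansen et al., 2020).

**Lemma 3.** *Deal a monotone sequence of nonnegative numbers cyclically to $m$ machines. On each machine, the numbers other than one largest sum to at most a $1/m$ fraction of the total.*

*Proof.* By symmetry, let the sequence be nondecreasing. Each entry on the machine, except its last, is at most the average of the $m$ consecutive entries that start with it. These windows are disjoint. $\square$

**Lemma 4.** *Let the instance have rank error $\lambda$, and let $G>0$. Suppose that $x_r\ge s/(nG)$ for all classes $r$ and positive integers $n$ with $r\le\lambda n$. Then $F_i\le(G+\lambda+1)\,OPT$ for every machine $i$.*

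*Proof.* For $y>0$, let $n(y)$ be the number of classes of size at least $y$. If $n(y)\ge1$, let $r$ be the last of these classes in the predicted order. Then $\operatorname{rk}(r)\le n(y)$, so $r\le\lambda n(y)$.

Give each copy of a class $c\le r$ the weight $1/x_c$. These weights are nondecreasing along the list and sum to $r$. Lemma 3 gives
$$\sum_{c:\,i\in M_c,\ P_c\ge y}\frac1{x_c}\le\frac rm+\frac1{x_r}\le\frac{\lambda n(y)}m+\min\Big\{1,\frac{G\,n(y)}s\Big\}.$$
Integrating the left side over $y$ gives $F_i$. The first term on the right integrates to $\lambda\sum_cP_c/m\le\lambda\,OPT$.

For an integer $j\ge0$, the integral of $\min\{j,n(y)\}$ is the total size of the $\min\{j,C\}$ largest classes. By (1), it is at most $(j+s)\,OPT$. Since $n(y)$ is an integer, linear interpolation extends this bound to real $j\ge0$. With $j=s/G$, the second term integrates to at most
$$\frac Gs\Big(\frac sG+s\Big)OPT=(1+G)\,OPT.\qquad\square$$

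**Third step** Let $p\le OPT$ be the largest job size. Balancing each class separately may cost $p$ for every split class on a machine. This is acceptable for $\sigma\le m$. For larger $\sigma$, we coordinate the classes.

**Lemma 5.** *The jobs can be assigned online and deterministically, each within the set $M_c$ of its class, so that every machine $i$ has load at most*

1. *$F_i+2p$, if $\sum_c(x_c-1)\le m$;*
2. *$F_i+37p$, if $x_c\le\lceil m/c\rceil$ for all $c$.*

*Proof.* For the first claim, put each job of class $c$ on a machine of $M_c$ with the least class-$c$ load. A split class then contributes at most $P_c/x_c+p$ to any machine. The split classes form a prefix of the list, of length at most $2\sum_c(x_c-1)\le2m$. Each machine therefore has at most two of them.

For the second claim, a *block* is a set $\{a2^h,\dots,(a+1)2^h-1\}\subseteq\{0,\dots,m-1\}$ with integers $a,h\ge0$. The maximal blocks contained in $M_c$ partition $M_c$, and we call them the blocks of $c$.

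An ordinary interval has at most two maximal blocks of each size: among three, the middle one could be merged with its sibling. An interval starting at $0$ has at most one of each size. Hence $c$ has at most three blocks of each size. Fix a largest block $B_c$ of $c$, of size $2^h$. Then $c$ has at most $3h+2$ other blocks, and $x_c<6\cdot2^h$. Since $3h+2\le4\cdot2^{h/2}$ for all integers $h\ge0$,
$$\frac{3h+2}{|B_c|}\le\frac{10}{\sqrt{x_c}}.\tag{4}$$

A job of class $c$ is placed by two rules. Let $P$ be the total size of the class-$c$ jobs seen so far, including the new job.

- *Choosing a block.* Hand the job to a block $B\ne B_c$ of $c$ if the class-$c$ load handed to $B$ then remains at most $P|B|/x_c$. If there is no such block, hand it to $B_c$.
- *Descending.* A block with more than one machine passes each job that reaches it to one of its two halves. It chooses a half to which it has so far passed the least load, counting all classes together.

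The job ends on a machine of $M_c$.

Consider the first rule. A block $B\ne B_c$ is handed at most $P_c|B|/x_c$ by class $c$. Whenever $B_c$ is handed a job, every other block $B$ of $c$ has already been handed more than $P|B|/x_c-p$. Thus $B_c$ is handed at most $P_c|B_c|/x_c+(3h+2)p$ in total. If $c$ is not split, there are no other blocks and no excess.

Let $D_B$ be the load handed to $B$ by the first rule, summed over all classes. By (4),
$$\sum_{B\ni i}\frac{D_B}{|B|}\le F_i+10p\sum_{c\text{ split}:\ i\in M_c}\frac1{\sqrt{x_c}}.\tag{5}$$
A split class satisfies $c<m$ and $x_c\le2m/c$. Apply Lemma 3 to the copies of the split classes, with the nondecreasing weights $1/\sqrt{x_c}$. The last sum in (5) is at most
$$\frac1{\sqrt2}+\frac1m\sum_{c<m}\sqrt{\frac{2m}c}\le\frac1{\sqrt2}+2\sqrt2<3.6 .$$

Now consider the second rule. Let $Q_B$ be the total load that reaches $B$. The loads passed to the two halves of $B$ differ by at most $p$. For a half $B'$, we therefore have
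$$\frac{Q_{B'}}{|B'|}\le\frac{Q_B}{|B|}+\frac p{|B|}+\frac{D_{B'}}{|B'|}.$$
The largest block containing $i$ has $Q_B=D_B$. Summing along the chain of blocks that contain $i$ bounds the load of $i$ by
$$\sum_{B\ni i}\frac{D_B}{|B|}+p\sum_{h\ge1}2^{-h}\le F_i+37p.\qquad\square$$

Combining the three steps gives the upper bound.

**Theorem 6.** *With the harmonic vector, the Ranking Prediction Algorithm has competitive ratio at most $\lambda(\Lambda+2)+38$. If $\sigma\le m$, the ratio is at most $\lambda(\Lambda+2)+3$.*

*Proof.* Lemma 4 applies with $G=(\Lambda+1)\lambda$. Since $x_c\le\lceil m/c\rceil$, the second part of Lemma 5 applies. For $\sigma\le m$, so does the first. $\square$

**Corollary 7.** *With correct ranking predictions, the optimal deterministic and randomized ratios both lie in $[\Lambda-1,\Lambda+40]$. Their maxima over $k$ and $C$ are $\ln m-\ln\ln m\pm O(1)$.*

*Proof.* Combine Theorems 2 and 6. The function $W(z)$ increases and $W(z)/z$ decreases, so $\Lambda\le W(m)$. Equality holds for $k=2$ and $C=m\ge3$. $\square$

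The dependence on the number of spare slots is not monotone. For $C\ge m$, the ratio grows until $\sigma$ is about $m$, because the optimum makes better use of these slots than any online algorithm. It returns to a constant only at $\sigma=\Omega(m\log m)$.

Extra slots can also replace knowledge of $C$.

**Corollary 8.** *Let $k\ge2$ and $d\ge1$. Suppose that $C\le mk$ is unknown and that every job reveals the position of its class in a correct ranking. Let the algorithm use $k+d$ slots per machine, while the optimum uses $k$. The optimal ratio, deterministic or randomized, is $W(m)/d\pm O(1)$.*

*Proof.* Consider the parameters for $mk$ classes and $k+d$ slots. They give $\sigma=dm$, $s=m$, and $\Lambda=\min\{\ln(mk),W(dm)\}/d$. Since $\ln(mk)\ge W(m)$ and $W(m)\le W(dm)\le W(m)+\ln d$, we have $\Lambda=W(m)/d+O(1)$.

For the upper bound, run the algorithm of Theorem 6 with these parameters, treating absent classes as having size zero. When $s=m$, its analysis uses only $OPT\ge p$ and $OPT\ge\sum_cP_c/m$. Both remain true.

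For the lower bound, cut $I_t$ off after class $t\le m$. The wrap-around schedule in Lemma 1 has makespan $t$ and uses at most two slots per machine, so (2) still holds. The algorithm must be feasible on the full instance $I_N$ with $mk$ classes. This gives (3) with $\sigma=dm$, and the proof of Theorem 2 yields $\Lambda-1$. $\square$

## 4 Erroneous Ranking Prediction

The guarantee of Theorem 6 is linear in $\lambda$. Other slot vectors are worse for small errors and better for large ones. We now describe all such trade-offs.

Let $f:[1,\infty)\to[1,\infty)$ be nondecreasing. An algorithm is *$f$-competitive* if its ratio is at most $f(\lambda)$ on every instance with rank error $\lambda$. For positive integers $r$, define
$$f^*(r)=\min_{t\in\{1,\dots,r\}}t\,f(r/t).$$
If $f(\lambda)/\lambda$ is nonincreasing, then $f^*(r)=f(r)$. The relevant condition is
$$\sum_{c=1}^C\Big\lceil\frac s{f^*(c)}\Big\rceil\le mk.\tag{K}$$

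**Theorem 9.** *If $f$ satisfies (K), there is a deterministic algorithm with ratio at most $f(\lambda)+2\lambda+38$ for all $\lambda$ simultaneously.*

*Proof.* The function $f^*$ is nondecreasing. Indeed, each term with $t\le r$ in the minimum for $f^*(r+1)$ is at least the corresponding term for $f^*(r)$. The remaining term is $(r+1)f(1)\ge rf(1)\ge f^*(r)$. By (K),
$$x_c=\Big\lceil\frac s{f^*(c)+c}\Big\rceil$$
is therefore a slot vector, and it satisfies $x_c\le\lceil m/c\rceil$.

If $r\le\lambda n$, choosing $t=\min\{n,r\}$ shows that $f^*(r)\le nf(\lambda)$. Hence Lemma 4 applies with $G=f(\lambda)+\lambda$. The second part of Lemma 5 completes the proof. $\square$

**Theorem 10.** *If a deterministic algorithm is $f$-competitive, then $f$ satisfies (K). If a randomized algorithm is $f$-competitive, then*
$$\sum_{c=1}^C\max\{1,s/f^*(c)\}\le mk,\tag{6}$$
*and in particular $2f$ satisfies (K).*

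*Proof.* Call a class $r$ *active* if $f^*(r)<s$. For an active class, let $t_r$ attain the minimum defining $f^*(r)$. Then $t_r\le\min\{s,r\}$. Fix $\delta>0$.

We construct one job sequence. It starts with a unit job of each class and continues with one phase for every active $r$, in increasing order. Let $z_r$ be the total size released before phase $r$, and put $a_r=2Cz_r/\delta$. In phase $r$, each of the classes $r-t_r+1,\dots,r$ receives $s$ jobs of size $a_r$.

The instance $J_r$ follows this sequence through phase $r$ and then adds one job to every class. These last jobs bring the $t_r$ classes of the phase to size $sa_r+2z_r$, and all other classes to size $2z_r$. The rank error of $J_r$ is $r/t_r$. The jobs outside phase $r$ have total size $2Cz_r=\delta a_r$, so Lemma 1 gives $OPT(J_r)\le(1+\delta)t_ra_r$.

Let $Y_r$ be the number of machines that receive a job of class $r$ in phase $r$. The makespan on $J_r$ is at least $sa_r/Y_r$. Therefore
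$$\mathbb E[1/Y_r]\le\frac{(1+\delta)\,t_rf(r/t_r)}s=\frac{(1+\delta)f^*(r)}s .$$
On the whole sequence, an active class $r$ occupies at least $Y_r$ slots, and every other class occupies at least one.

For a deterministic algorithm, $Y_r$ is a fixed integer. If $\delta$ is small enough, then $Y_r\ge\lceil s/f^*(r)\rceil$ for all active $r$, which gives (K). For a randomized algorithm, Jensen's inequality and $\delta\to0$ give (6). The last claim follows from $(2f)^*=2f^*$ and $\lceil y/2\rceil\le\max\{1,y\}$ for $y>0$. $\square$

Thus (K) is tight for deterministic algorithms up to the additive term $2\lambda+38$. Randomization gains at most a further factor of two. One consequence is that no single algorithm is within a constant factor of the optimum at every error level.

**Corollary 11.** *Let $k=2$ and $C=m$. The following hold for deterministic and for randomized algorithms.*

1. *For an integer $1\le b\le m$, the optimal ratio under the promise $\lambda\le b$ is $\Theta(b\ln(em/b))$.*
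2. *The optimal factor $K$ for which one algorithm has ratio $K\lambda\ln(em/\lambda)$ for all $\lambda\in[1,m]$ is $\Theta(\log\log m)$.*

*Proof.* Here $s=\sigma=m$. Write $S(f)=\sum_{c\le m}1/f^*(c)$. Then $S(f)\le1$ implies (K), and (6) implies $S(f)\le2$.

For the first claim, the function $f(\lambda)=\max\{\lambda,b\}\ln(em/b)$ has $f^*=f$ and $S(f)\le1$. Theorem 9 gives the upper bound.

Conversely, suppose an algorithm has ratio $R$ whenever $\lambda\le b$. Every feasible schedule has makespan at most $m\cdot OPT$. The algorithm is therefore $f$-competitive for the function that equals $R$ on $[1,b]$ and $\max\{R,m\}$ beyond. Choosing $t=\lceil c/b\rceil$ gives $f^*(c)\le R(c+b)/b$, and hence
$$2\ge S(f)\ge\frac bR\ln\Big(1+\frac m{b+1}\Big).$$
Thus $R=\Omega(b\ln(em/b))$.

For the second claim, take $f(\lambda)=K\lambda\ln(em/\lambda)$ on $[1,m]$, extended by a constant. This function is nondecreasing and has $f^*=f$. Comparison with an integral gives $S(f)=(\ln\ln(em)+O(1))/K$. Theorems 9 and 10 now give the two bounds. $\square$

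## 5 Class Size Prediction

An algorithm that trusts the predicted sizes can have ratio $m$ even when their order is right. Let $k=2$ and $C=m$, and predict equal sizes. Placing one class on each machine is an optimal plan, so the algorithm of Guyot & Lassota may follow it. On $I_1$, this gives makespan $m$, while $OPT\le1+\delta$. We prevent this by reserving most spare slots for the ranking.

**Combined Algorithm** Fix $0<\epsilon\le1$, and put
$$\rho=(1+\epsilon)(1+\ln m),\qquad\gamma=2+\frac1\epsilon,\qquad T=\max_{1\le j\le C}\frac{\hat P_1+\dots+\hat P_j}{j+s}.$$
Run the Ranking Prediction Algorithm with the first rule of Lemma 5 (its part 1) and with
$$x_c=\max\Big\{\Big\lceil\frac s{\rho c}\Big\rceil,\Big\lceil\frac{\hat P_c}{\gamma T}\Big\rceil\Big\}.$$

**Theorem 12.** *The Combined Algorithm has competitive ratio at most*
$$\min\Big\{\frac{\ell}{OPT}+\frac{18}\epsilon+39,\ \ \lambda\big((1+\epsilon)\ln m+6\big)\Big\}.$$

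*Proof.* The first term in the definition of $x_c$ uses at most $sH_m/\rho\le s/(1+\epsilon)$ spare slots.

For the second term, let $j$ be the number of classes with $\hat P_c>\gamma T$, and put $Z=\sum_{c\le j}\hat P_c/(\gamma T)$. This term uses at most $Z$ spare slots. We have $j\le Z$ and $\gamma Z\le j+s$, so
$$Z\le\frac s{\gamma-1}=\frac{s\epsilon}{1+\epsilon}.$$
Thus $\sum_c(x_c-1)\le s$, and each $x_c$ is at most $s$. So $x$ is a slot vector, and the first part of Lemma 5 applies.

Lemma 4 with $G=\rho\lambda$ gives ratio at most $(\rho+1)\lambda+3$. This implies the second bound.

For the first bound, write $\ell=\ell^++\ell^-$, where $\ell^+=\sum_c\max\{P_c-\hat P_c,0\}$. Fix a machine $i$. Call its at most two split classes and its first unsplit class *exceptional*. By Lemma 3, applied to the unsplit classes, its other classes have total predicted size at most
$$\frac1m\sum_c\hat P_c\le OPT+\ell^-/2.$$
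By (1), we also have $T\le OPT+\ell^-/(1+s)$. There are two cases.

- If $1+s\ge6\gamma$, the exceptional classes have predicted fractional load at most $3\gamma T\le3\gamma\,OPT+\ell^-/2$.
- If $1+s<6\gamma$, then (1) bounds the true size of each exceptional class by $6\gamma\,OPT$.

Replacing predicted sizes by true sizes adds at most $\ell^+$ in total. In both cases, $F_i\le(18\gamma+1)\,OPT+\ell$. Lemma 5 adds at most $2\,OPT$, and $18\gamma+3=18/\epsilon+39$. $\square$

The loss in consistency, that is, in the ratio for $\ell=0$, is unavoidable.

**Theorem 13.** *Fix $\epsilon>0$, and let $k=2$ and $C=m$. Suppose a randomized algorithm with class size predictions has ratio at most $(1+\epsilon)\ln m$ whenever the induced ranking is correct. Then its consistency is at least $1+1/\epsilon-o(1)$ as $m\to\infty$.*

*Proof.* Let $\beta$ be the consistency, and put
$$\rho=(1+\epsilon)\ln m,\quad N=\lfloor m/\ln m\rfloor,\quad N'=\lfloor N/\ln m\rfloor,\quad\delta=1/m.$$
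Use the instances $I_t$ of Theorem 2, and always predict the class sizes of $I_N$. This prediction is exact on $I_N$, and its ranking is correct on every $I_t$.

For $t\le N'$, inequality (2) applies. For $N'<t\le N$, consistency on $I_N$ and Jensen's inequality give
$$\mathbb E[X_t]\ge\frac m{(1+\delta)\beta N}.$$
Since $\sum_{t\le N}X_t\le m+N$, we obtain
$$\frac{H_{N'}}\rho+\frac{1-N'/N}\beta\le(1+\delta)\Big(1+\frac Nm\Big).$$
Now $H_{N'}=(1-o(1))\ln m$, and both $N'/N$ and $N/m$ tend to zero. Hence $1/\beta\le\epsilon/(1+\epsilon)+o(1)$. $\square$

**Corollary 14.** *For $0<\epsilon\le1$, $k=2$, and $C=m$ sufficiently large in terms of $\epsilon$, the best consistency compatible with ratio $(1+\epsilon)\ln m$ under correct rankings is $\Theta(1/\epsilon)$.*

*Proof.* Apply Theorem 12 with $\epsilon/2$, and Theorem 13 with $\epsilon$. $\square$

## 6 Conclusion and Future Work

Class size predictions cannot be reduced to a ranking while keeping a constant competitive ratio. In the worst case, a correct ranking gives $\ln m-\ln\ln m\pm O(1)$, and randomization changes at most the additive constant. The slot allocation that attains this bound also leads to a description of the achievable dependence on the rank error.

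Some questions remain. We have not determined the additive constant in Corollary 7. The Combined Algorithm has a larger constant consistency than the algorithm of Guyot & Lassota, and we do not know whether consistency arbitrarily close to $2$ is compatible with ratio $O(\log m)$ under correct rankings. Finally, the rank error penalizes swaps between classes of nearly equal size. An analogue of (K) for an error measure weighted by size would be of interest.
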